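# Probit and Logistic Regression from Arbitrarily Truncated Samples: Optimal Rates and Recovery without a Survival Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study probit and logistic regression when samples are silently dropped according to their latent response. Ilyas, Zampetakis and Daskalakis [IZD20] recover the parameter to accuracy $\varepsilon$ when the truncation set is an interval and every covariate survives, with each label, with probability at least $\alpha$. Their sample size is an unspecified polynomial in the dimension $d$, $1/\varepsilon$, $1/\alpha$ and the covariate norm $B$. We strengthen this in two ways, both for an arbitrary known filter. First, we remove the survival assumption. For every design, a polynomial-time algorithm has squared error $\tilde O(d)$ in the Fisher norm of the instance, once a set of samples of small total cost is set aside. Norm bounds enter only through a logarithm. Second, under the original survival assumption we determine the sample complexity. It is $\Theta\big((d+\log(1/\delta))/(c\alpha^2\varepsilon^2)\big)$, where $c$ is the thickness of the design and $\delta$ is the failure probability. It does not depend on $B$, and it is attained in polynomial time.

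## 1 Introduction

Whether an example enters a dataset often depends on the quantity one hopes to predict. An archive of pass/fail decisions, for instance, may hold only the candidates whose scores fell in certain bands, with the scores themselves discarded. A classifier fitted to the archive as though it were complete is inconsistent in general. This is *output truncation* in a classification problem: the filter acts on a latent response, and the learner sees only the sign of each response that passes.

Existing guarantees for this problem depend on the least favorable sample. Let $\alpha^*$ be the smallest probability, over all observed covariates and both labels, of surviving with that label. A simple example shows how restrictive this is. Take probit regression with a unit parameter vector and $n$ observed covariates that are standard Gaussian. The most extreme covariate typically forces $\alpha^*=O(1/n)$, whatever the filter. We will see that any guarantee based on $\alpha^*$ needs $n=\Omega(1/\alpha^{*2})$. Such a guarantee therefore stops applying as more data arrive, although most samples are informative.

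Efficient high-dimensional methods for truncated data began with Gaussian estimation [Das+18] and linear regression [Das+19]. Later work treats sparsity [DRZ20], unknown variance [Das+21], small survival mass [KKT25] and unknown truncation sets [LMZ24; Kou+26; VW26]. In all of these, the surviving response is observed. For binary labels, the best guarantees we know of remain Theorems 2 and 4 of [IZD20], described in the abstract. Sharp finite-sample results exist for untruncated logistic regression, with regular random designs [CLM24; CM26] and with fixed designs [CPZ26]. They concern a concave log-likelihood, and truncation can destroy concavity [IZD20].

**Our Contributions.** All upper bounds below hold for both noise models and every known filter $\phi:\mathbb R\to[0,1]$.

1. *No survival assumption (Theorem 2).* Suppose only that $\|\theta_*\|\le R$ and $\|x_i\|\le B$. In polynomial time we obtain squared error $\tilde O(d)$ in the Fisher norm of all samples outside an exceptional set of small cost. The dependence on $R$ and $B$ is logarithmic. In particular, if a fraction $p$ of the covariates is informative in each direction, then
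$$n=\tilde O\Big(\frac{d}{pc\alpha^2\varepsilon^2}+\frac{d}{p^2\alpha^2}\Big)$$
samples suffice, and the other covariates may be arbitrary (Corollary 1). In the example above, this is $\tilde O(d/\varepsilon^2)$.

2. *The sharp rate under the survival assumption (Theorem 3).* If $\alpha^*\ge\alpha$, then $O((d+\log(1/\delta))/(c\alpha^2\varepsilon^2))$ samples suffice in polynomial time, with no norm bounds at all.

3. *Lower bounds (Theorem 4).* The second rate is optimal up to an absolute constant, already for intervals. The Fisher-norm rate is locally optimal up to its logarithm, for each filter and design, beyond an explicit sample size.

Several ingredients come from earlier work. The convex loss we use is the matching loss of [AHW95], which underlies GLM-tron [Kak+11] and the estimator of [JN19]. Theorem 3 applies that estimator to a modified link. The ideal sample weights are those of quasi-likelihood [Wed74]. The volume argument for exponential weights is from [BK99], and implementations by log-concave sampling appear in [KV02; Fos+18]. Adaptive reweighting of losses is used in [Che+20; EMK23]. The new parts are the weighting rule (2) with its analysis, and the filter-independent inequalities for truncated links.

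## 2 A Framework for Classification under an Arbitrary Filter

### 2.1 Preliminaries

Throughout, $C$ denotes an absolute constant that may change between occurrences. We write $\|u\|$ for the Euclidean norm and $\|u\|_A^2=u^\top Au$.

**Definition 1** (Truncated classification [IZD20])**.** A covariate $x\in\mathbb R^d$ has latent response $z=\theta_*^\top x+\xi$. The density $f$ of $\xi$ is standard Gaussian (probit) or standard logistic. The sample survives with probability $\phi(z)$, in which case we see $x$ and $y=\mathbf 1_{z\ge0}$. The filter $\phi$ is known and measurable, and it is not almost everywhere zero on either half-line.

The last condition only excludes constant labels. As in [IZD20], the observed covariates $x_1,\dots,x_n$ are fixed. We assume they are nonzero, since a zero covariate carries no information. Define
$$m_1(t)=\int_0^\infty\phi(z)f(z-t)\,dz,\qquad m_0(t)=\int_{-\infty}^0\phi(z)f(z-t)\,dz,$$
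and
$$m=m_0+m_1,\qquad \mu=\min(m_0,m_1),\qquad g=\frac{m_1}{m},\qquad v=g(1-g),\qquad L=\log\frac{m_1}{m_0}.$$
With $t_i=\theta_*^\top x_i$, the observed labels are independent and $y_i\sim\mathrm{Ber}(g(t_i))$. We call $g$ the *link*. The survival parameter of [IZD20] is $\alpha^*=\min_i\mu(t_i)$.

Note that $g'=vL'$. The Fisher information of one label, and that of a set $S$ of samples, are
$$J=\frac{(g')^2}{v}=g'L',\qquad H_S=\sum_{i\in S}J(t_i)\,x_ix_i^\top .$$
We write $H=H_{[n]}$.

Running times count real arithmetic operations and evaluations of the two univariate functions $g$ and $G(t)=\int_0^tg$. Both are determined by the filter and do not depend on the data.

### 2.2 Approach

Assume $\|x_i\|\le B$ and $\theta_*\in\mathcal B=\{\theta:\|\theta\|\le R\}$. Lemma 1 below shows that $g$ is increasing. Hence the loss
$$\ell_i(\theta)=G(\theta^\top x_i)-y_i\,\theta^\top x_i$$
is convex, and its expectation is minimized at $\theta_*$.

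Summing these losses with equal weights is wasteful. A long covariate on which the link is flat adds much noise and little curvature. The efficient weight for $\ell_i$ is $L'(t_i)$, but $t_i$ is unknown. We therefore maintain a log-concave distribution over parameters and read each weight from its quartiles.

Fix $\Lambda\ge\max_{|t|\le RB}L'(t)$ and a small absolute constant $c_0$, and set
$$D=d\log(e+n\Lambda RB),\qquad \eta=\sqrt{D/n}.$$

**Algorithm 1.** Start from $F_0=0$. For $i=1,\dots,n$:

1. Let $\pi_i$ be the density on $\mathcal B$ proportional to $e^{-F_{i-1}}$. Find $a_i<b_i$ such that
$$\pi_i(\theta^\top x_i\le a_i),\ \ \pi_i(\theta^\top x_i\ge b_i)\ \in\ [1/5,\,3/10].\tag{1}$$
2. Put $s_i=b_i-a_i$, $\ q_i=g(b_i)-g(a_i)$ and $V_i=g(b_i)(1-g(a_i))$. Set
$$\beta_i=\max\Big\{\frac{q_i}{V_i},\ \min\Big(1,\frac{\eta}{\sqrt{V_i}}\Big)\Big\},\qquad w_i=c_0\min\Big\{\Lambda,\frac{\beta_i}{s_i}\Big\}.\tag{2}$$
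3. Set $F_i=F_{i-1}+w_i\ell_i$.

Output any $\hat\theta\in\mathcal B$ with $F_n(\hat\theta)\le\min_{\mathcal B}F_n+1$.

The weight $w_i$ is chosen before $y_i$ is read. Since $q_i/V_i=1-e^{-(L(b_i)-L(a_i))}$, we have $\beta_i\le1$. This first term makes $w_i$ comparable to at least $L'(t_i)$ when both quartiles are near $t_i$. The second term keeps the algorithm moving when $\pi_i$ sits on a flat part of the link, far from the truth.

### 2.3 Instantiations: Logistic and Probit Regression

The analysis needs two properties of the link. Both are proved in Appendix A, with constants that do not depend on the filter.

**Lemma 1.** *For both noise models and every filter, $L'\ge m$. Consequently $g'\ge\mu/2$ and $J\ge m_0m_1\ge\mu^2$.*

Let $h(t)=1$ for logistic noise, and $h(t)=\sqrt{\log(1/\mu(t))}$ for Gaussian noise.

**Lemma 2.** *The function $h$ is $C$-Lipschitz and $L'\le Ch$. There is an absolute constant $c_1>0$ such that $r(t)=c_1/h(t)$ satisfies*
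$$r(t)L'(t)\le1,\qquad\text{and}\qquad \frac{g'(s)}{g'(t)},\ \frac{v(s)}{v(t)}\in[1/2,\,2]\ \text{ whenever }|s-t|\le r(t).\tag{3}$$

**Logistic regression.** We may take $\Lambda=C$. Then $D=O(d\log(e+nRB))$ for every filter.

**Probit regression.** We may take $\Lambda=C(h(0)+RB)$. The filter then affects $D$ only through $\log\log(1/\mu(0))$.

## 3 Theoretical Analysis

### 3.1 Recovery without a Survival Bound

Write $r_i=r(t_i)$, and define the *cost* of sample $i$ as
$$\kappa_i=r_i\sqrt{J(t_i)}.$$
By (3), $\kappa_i\le\sqrt{v(t_i)}\le1/2$. We use the following standard results.

**Theorem 1** (Log-concave distributions [LV06; LV07; GLS88])**.**

*(i) Linear images of log-concave distributions are log-concave. A real log-concave variable $T$ with standard deviation $\tau$ has density at most $1/\tau$, and $\mathbb P(|T-\mathbb ET|>u\tau)\le e^{1-u}$.*

*(ii) Let $F$ be convex and $M$-Lipschitz on $\mathcal B$, given by an evaluation oracle. In time $\mathrm{poly}(d,\log(2+MR))$ one can minimize $F$ to additive error $1$. In the same time one can sample within total variation $1/100$ of the density on $\mathcal B$ proportional to $e^{-F}$.*

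We first assume that (1) holds in every round, and return to this point in the proof of Theorem 2. The error of the quartiles in round $i$ is
$$Q_i=\max\{g(b_i)-g(t_i),\ g(t_i)-g(a_i)\}.$$
Both $g(a_i)$ and $g(b_i)$ lie within $Q_i$ of $g(t_i)$. It follows that
$$q_i\le2Q_i,\qquad v(t_i)\le V_i+Q_i,\qquad V_i\le v(t_i)+2Q_i.\tag{4}$$
The second inequality uses $v(a_i)\le V_i$ and the fact that $u\mapsto u(1-u)$ is 1-Lipschitz on $[0,1]$. The third uses $V_i\le(g(t_i)+Q_i)(1-g(t_i)+Q_i)$.

Let
$$Z_i=\mathbb E_{\theta\sim\pi_i}\exp\big(-w_i[\ell_i(\theta)-\ell_i(\theta_*)]\big).$$
Round $i$ multiplies the density at $\theta_*$ by $1/Z_i$. The next lemma says that inaccurate quartiles make this density grow.

**Lemma 3.** *If $c_0$ is small enough then, conditionally on everything that precedes the reading of $y_i$,*
$$\mathbb E\log Z_i\le\eta^2-\frac{w_is_iQ_i}{2000}.$$

*Proof.* We drop the index $i$ and write $v=v(t)$, $\zeta=y-g(t)$ and $\omega=ws$. Note that $\omega\le c_0\beta\le c_0$. Let $T=\theta^\top x$ for $\theta\sim\pi$, with mean $\bar T$ and standard deviation $\tau$.

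By (1), the interval $[a,b]$ has mass at least $2/5$, so the density bound gives $s\ge2\tau/5$. Chebyshev's inequality gives $b-\bar T\le\sqrt5\tau$ and $\bar T-a\le\sqrt5\tau$, so $s\le5\tau$. Using the density bound again,
$$\mathbb P(T\ge b+s/50)\ge1/10,\qquad \mathbb P(T\le a-s/50)\ge1/10.\tag{5}$$

Let $\Delta(T)=\int_t^T(g(u)-g(t))\,du\ge0$. Then $\ell(\theta)-\ell(\theta_*)=\Delta(T)-\zeta(T-t)$, and so
$$\log Z=w\zeta(\bar T-t)+\log\mathbb E_T\big[e^{-w\Delta(T)}e^{w\zeta(T-\bar T)}\big].$$
The first term has mean zero, however far $\bar T$ is from $t$. For the second, use $\log u\le u-1$ and
$$\mathbb E\,e^{\lambda\zeta}\le1+v\lambda^2e^{|\lambda|}/2 .$$
This holds because $\zeta$ is centered, has variance $v$, and satisfies $|\zeta|\le1$. Since $\Delta\ge0$, we get
$$\mathbb E\log Z\le-\mathbb E_T\big[1-e^{-w\Delta(T)}\big]+\frac{vw^2}{2}\,\mathbb E_T\big[(T-\bar T)^2e^{w|T-\bar T|}\big].\tag{6}$$

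By monotonicity of $g$, we have $\Delta(T)\ge sQ/50$ on one of the two events in (5). The first expectation in (6) is therefore at least $(1-e^{-\omega Q/50})/10\ge\omega Q/1000$.

If $c_0\le1/5$, then $w\tau\le1/2$. The tail bound in Theorem 1(i), together with $\tau\le5s/2$, then bounds the last term of (6) by $K\omega^2v$ for an absolute constant $K\ge1$.

By (2), either $\omega\le c_0q/V$ or $\omega\le c_0\eta/\sqrt V$. In both cases $\omega^2V\le c_0\omega q+c_0^2\eta^2$. By (4),
$$\omega^2v\le\omega^2V+\omega^2Q\le3c_0\,\omega Q+c_0^2\eta^2 .$$
Taking $c_0=1/(6000K)$ proves the lemma. ∎

**Lemma 4.** *The nonnegative random variable*
$$\Gamma=F_n(\theta_*)-\min_{\mathcal B}F_n+\frac1{2000}\sum_iw_is_iQ_i$$
*satisfies $\mathbb E\,\Gamma\le4D$.*

*Proof.* The product of the $Z_i$ telescopes:
$$\prod_iZ_i=\frac1{\mathrm{vol}(\mathcal B)}\int_{\mathcal B}e^{F_n(\theta_*)-F_n(\theta)}\,d\theta .$$
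The function $F_n$ is $n\Lambda B$-Lipschitz. Shrink $\mathcal B$ toward a minimizer of $F_n$ by the factor $1/(e+n\Lambda RB)$. The resulting subset has relative volume $e^{-D}$, and $F_n\le\min_{\mathcal B} F_n+2$ on it. Hence
$$\sum_i\log Z_i\ge F_n(\theta_*)-\min_{\mathcal B}F_n-D-2 .$$
Taking expectations and applying Lemma 3 gives $\mathbb E\,\Gamma\le n\eta^2+D+2\le4D$. ∎

Next, every sample either receives a constant fraction of its efficient weight or contributes to $\Gamma$.

**Lemma 5.** *For each $i$, either $w_i\ge c_0L'(t_i)/4$, or $w_is_iQ_i\ge(c_0/3)\min\{\kappa_i^2,\eta\kappa_i\}$.*

*Proof.* Drop the index and write $\gamma=g'(t)$ and $v=v(t)$. Suppose $w<c_0L'(t)/4$. Since $\Lambda\ge L'(t)$, we have $w=c_0\beta/s$. Put $Q_0=\gamma r/2=\kappa\sqrt v/2$. By (3), $2Q_0\le v$.

We claim that $Q\ge Q_0$. By (3), both $g(t+r)$ and $g(t-r)$ differ from $g(t)$ by at least $Q_0$. If $Q<Q_0$, then $a$ and $b$ lie in $[t-r,t+r]$, so $q\ge\gamma s/2$. Also $V\le2v$ by (4). This gives $\beta/s\ge q/(Vs)\ge\gamma/(4v)=L'(t)/4$, a contradiction.

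By (2) and (4), $\beta Q\ge\min\{Q,\ \eta Q/\sqrt{v+2Q}\}$. Both entries increase with $Q$. Evaluating them at $Q_0$ and using $\kappa\le\sqrt v$ gives
$$\beta Q\ge\min\{\kappa^2/2,\ \eta\kappa/\sqrt8\}.\qquad∎$$

**Theorem 2** (Main result without a survival bound)**.** *Consider truncated probit or logistic regression with any filter, any covariates with $\|x_i\|\le B$, and any $\|\theta_*\|\le R$. Algorithm 1 can be run in time $\mathrm{poly}(n,D)$. With probability at least $99\%$ there is a set $E\subseteq[n]$ such that*
$$\sum_{i\in E}\kappa_i\le C\sqrt{nD}\qquad\text{and}\qquad\|\hat\theta-\theta_*\|^2_{H_{[n]\setminus E}}\le CD .$$

*Proof.* In round $i$, draw $O(\log(2n))$ independent samples using Theorem 1(ii). Let $a_i,b_i$ be the lower and upper empirical quartiles of their inner products with $x_i$. By the Dvoretzky–Kiefer–Wolfowitz inequality, (1) fails with probability at most $1/(200n)$. The final minimization also uses Theorem 1(ii), which gives the running time.

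For the analysis, replace any pair violating (1) by the exact quartiles. The modified run agrees with the real one with probability at least $0.995$. By Lemma 4 and Markov's inequality, it has $\Gamma\le800D$ with probability at least $0.995$. Assume both events.

Let $u_i=(\hat\theta-\theta_*)^\top x_i$. With $\pm$ denoting the sign of $u_i$, (3) gives
$$G(t_i)+G(t_i+u_i)-2G\big(t_i+\tfrac{u_i}2\big)=\int_0^{|u_i|}\min(s,|u_i|-s)\,g'(t_i\pm s)\,ds\ \ge\ \frac{g'(t_i)}8\min\{u_i^2,r_i^2\}.$$
Multiply by $w_i$ and sum. The terms of $F_n$ that are linear in $\theta$ cancel in this second difference, so
$$\frac18\sum_iw_ig'(t_i)\min\{u_i^2,r_i^2\}\le F_n(\theta_*)+F_n(\hat\theta)-2F_n\Big(\frac{\theta_*+\hat\theta}2\Big)\le\Gamma+1 .$$
Let $S=\{i:w_i\ge c_0L'(t_i)/4\}$. Since $g'L'=J$,
$$\sum_{i\in S}\min\{J(t_i)u_i^2,\ \kappa_i^2\}\le CD.\tag{7}$$

Let $E$ consist of the indices outside $S$, together with those in $S$ that have $|u_i|>r_i$. Then (7) gives $\sum_{i\notin E}J(t_i)u_i^2\le CD$, which is the second claim.

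Applying Lemma 5 on $E\setminus S$ and (7) on $E\cap S$ gives $\sum_{i\in E}\min\{\kappa_i^2,\eta\kappa_i\}\le CD$. Every $\kappa\ge0$ satisfies $\kappa\le\eta+\min\{\kappa^2,\eta\kappa\}/\eta$. Therefore
$$\sum_{i\in E}\kappa_i\le n\eta+CD/\eta\le C\sqrt{nD}.\qquad∎$$

The proof used only $g'>0$ and (3), so it applies to any known increasing link with radii satisfying (3). The following two consequences make no reference to $E$. The algorithm does not need to know $\alpha$, $p$, $c$ or $\lambda$.

**Corollary 1.** *The following hold on the event of Theorem 2.*

*(a) Suppose that for every unit vector $u$, at least $pn$ indices satisfy both $\mu(t_i)\ge\alpha$ and $(u^\top x_i)^2\ge c$. Let $h_\alpha=1$ for logistic noise and $h_\alpha=\sqrt{\log(1/\alpha)}$ for Gaussian noise. Then $\|\hat\theta-\theta_*\|\le\varepsilon$ provided*
$$n\ge\frac{CD}{\alpha^2}\Big(\frac1{pc\,\varepsilon^2}+\frac{h_\alpha^2}{p^2}\Big).$$

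*(b) Suppose $H\succeq\lambda nI$, and let $\bar h=\max_ih(t_i)$. If $n\ge CD(\bar hB)^4/\lambda^2$, then $\|\hat\theta-\theta_*\|_H^2\le CD$.*

*Proof.* (a) Take $u$ parallel to $\hat\theta-\theta_*$. By Lemma 1, each of the $pn$ indices has $J(t_i)\ge\alpha^2$ and $\kappa_i\ge c_1\alpha/h_\alpha$. So $E$ contains at most $Ch_\alpha\sqrt{nD}/\alpha\le pn/2$ of them. The rest give $(pn/2)\,\alpha^2c\,\|\hat\theta-\theta_*\|^2\le CD$.

(b) We have $J(t_i)=\kappa_i^2/r_i^2\le C\bar h^2\kappa_i$. Hence $H_E\preceq C\bar h^2B^2\sqrt{nD}\,I\preceq H/2$. ∎

Consider the example from the introduction, with any fixed filter. For each unit $u$, a standard Gaussian $x$ satisfies $|\theta_*^\top x|\le1$ and $|u^\top x|\ge1/2$ with probability at least $0.29$. By VC uniform convergence, once $n\ge Cd$, the hypothesis of (a) holds with probability $0.99$ for $p=c=1/4$ and $\alpha=\min_{|t|\le1}\mu(t)$. Thus $\tilde O(d/\varepsilon^2)$ samples suffice.

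### 3.2 The Sharp Rate under a Survival Bound

We now assume $\alpha^*\ge\alpha$ for a known $\alpha$, as in [IZD20], and remove the logarithm and the norm bounds. Call $t$ *feasible* if $\mu(t)\ge\alpha$.

For a general filter the feasible set need not be an interval, and Lemma 1 does not give a slope of order $\alpha$ in its gaps. The following secant bound, proved in Appendix A, holds across the gaps.

**Lemma 6.** *If $t$ is feasible and $s$ lies between $0$ and $t$, then $|g(t)-g(s)|\ge\alpha|t-s|/6$.*

This lets us replace $g$ by a link that is steep everywhere and almost agrees with $g$ on the data.

**Lemma 7.** *In time $\mathrm{poly}(n,1/\alpha)$ one can construct a continuous piecewise linear $\tilde g:\mathbb R\to\mathbb R$ with slopes in $[\alpha/6,\ \alpha/6+\sqrt n/\alpha]$, such that $|\tilde g(t)-g(t)|\le n^{-1/2}$ at every feasible $t$.*

*Proof.* A feasible $t$ has $|t|\le1/\alpha$, because $\alpha\le\mathbb P(\xi\ge|t|)\le\mathbb E|\xi|/(2|t|)\le1/|t|$.

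Let $k(t)=g(t)-\alpha t/6$. Take a grid of mesh $\tau=\alpha/\sqrt n$ that contains $0$ and covers $[-1/\alpha,1/\alpha]$. At a grid point $s\ge0$, let $\tilde k(s)$ be the maximum of $k$ over the grid points of $[0,s]$. At a grid point $s\le0$, let it be the minimum over the grid points of $[s,0]$. Interpolate linearly and extend by constants. Then $\tilde k$ is nondecreasing and rises by at most $1$ per cell. So $\tilde g(t)=\tilde k(t)+\alpha t/6$ has the stated slopes.

We have $|m_0'|+|m_1'|\le\int|f'|\le1$. Within distance $\tau$ of a feasible $t$, this gives $m\ge2\alpha-\tau\ge\alpha$ and $0\le g'\le1/m\le1/\alpha$. Thus $k$ stays within $n^{-1/2}$ of $k(t)$ there.

Suppose a feasible $t\ge0$ lies in the cell $[s,s+\tau]$ with $s\ge0$. Lemma 6 says that $k\le k(t)$ on $[0,t]$. Therefore
$$k(s)\le\tilde k(t)\le\max\{k(t),\,k(s+\tau)\},$$
and $|\tilde k(t)-k(t)|\le n^{-1/2}$. The case $t\le0$ is symmetric. ∎

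**Theorem 3** (Main result under a survival bound)**.** *Consider truncated probit or logistic regression with any filter and any covariates such that $\alpha^*\ge\alpha$. In time $\mathrm{poly}(n,d,1/\alpha)$ one can compute $\hat\theta$ such that, with probability at least $1-\delta$,*
$$\sum_i\big((\hat\theta-\theta_*)^\top x_i\big)^2\le C\,\frac{d+\log(1/\delta)}{\alpha^2}.$$
*In particular, if $\frac1n\sum_ix_ix_i^\top\succeq cI$, then $\|\hat\theta-\theta_*\|\le\varepsilon$ once $n\ge C(d+\log(1/\delta))/(c\alpha^2\varepsilon^2)$.*

The thickness assumption in [IZD20] is written without the factor $1/n$. The first bound covers either normalization.

*Proof.* Let $X$ be the design matrix and $P$ the orthogonal projection onto its column space. Links are applied coordinatewise.

Minimize $\sum_i\big(\int_0^{z_i}\tilde g-y_iz_i\big)$ over vectors $z$ in the column space. By Lemma 7, this objective is strongly convex with condition number $\mathrm{poly}(n,1/\alpha)$. Its gradient at $0$ has norm at most $\sqrt n$. So gradient descent finds, in polynomial time, a point $z=X\hat\theta$ with $\|P(\tilde g(X\hat\theta)-y)\|\le1$.

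Put $u=X(\hat\theta-\theta_*)$ and $\zeta=y-g(X\theta_*)$. Every $t_i$ is feasible, so $\|g(X\theta_*)-\tilde g(X\theta_*)\|\le1$. Hence
$$\begin{aligned}\frac\alpha6\|u\|^2&\le\langle\tilde g(X\hat\theta)-\tilde g(X\theta_*),u\rangle\\&=\langle\tilde g(X\hat\theta)-y,u\rangle+\langle\zeta,u\rangle+\langle g(X\theta_*)-\tilde g(X\theta_*),u\rangle\ \le\ (2+\|P\zeta\|)\,\|u\|.\end{aligned}$$
Apply Hoeffding's inequality on a $1/2$-net, of size at most $5^d$, of the unit sphere of the column space. This gives $\|P\zeta\|^2\le C(d+\log(1/\delta))$ with probability at least $1-\delta$. ∎

### 3.3 Lower Bounds

We use Assouad's argument in the following form (see [Tsy09]).

**Lemma 8.** *Let $A\succ0$ and $\theta_\sigma=\theta^\circ+A^{-1/2}\sigma$ for $\sigma\in\{\pm1\}^d$. Suppose the label distributions at neighboring vertices have KL divergence at most $1/2$. Then for every estimator there is a vertex at which $\mathbb P(\|\hat\theta-\theta_\sigma\|_A^2>d/10)>1/10$.*

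*Proof.* Estimate $\sigma$ by the signs of $A^{1/2}(\hat\theta-\theta^\circ)$. The number of wrong signs is at most $\|\hat\theta-\theta_\sigma\|_A^2$. By Pinsker's inequality, neighbors are within total variation $1/2$. So for uniform $\sigma$ the expected number of wrong signs is at least $d/4$. If the conclusion failed, it would be at most $d/10+d/10$. ∎

**Theorem 4** (Lower bounds)**.** *The following hold for both noise models.*

*(a) Let $\alpha\le1/20$, $c\varepsilon^2\le1/20$, $\delta\le1/10$ and $n\ge d$. There are an interval filter and a design with $\frac1n\sum_ix_ix_i^\top\succeq cI$ and $\|x_i\|^2=2cd$ with the following property. If an estimator has error at most $\varepsilon$ with probability $1-\delta$ whenever $\alpha^*\ge\alpha$, then*
$$n\ge\frac{d+\log(1/\delta)}{C\,c\,\alpha^2\varepsilon^2}.$$

*(b) Fix any filter, design and parameter $\theta^\circ$ whose Fisher matrix $H$ is invertible and satisfies $\sqrt d\,\|x_i\|_{H^{-1}}\le r(x_i^\top\theta^\circ)$ for all $i$. For every estimator there is a parameter $\theta$ with $\|\theta-\theta^\circ\|_H^2\le d$ at which $\|\hat\theta-\theta\|_H^2>d/640$ with probability more than $1/10$. The Fisher matrix at $\theta$ lies between $H/8$ and $8H$.*

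*Proof.* (a) Take $\phi=\mathbf 1_{[-20\alpha,20\alpha]}$. Use each covariate $\sqrt{2cd}\,e_j$ either $\lfloor n/d\rfloor$ or $\lceil n/d\rceil$ times, so that $cnI\preceq X^\top X\preceq4cnI$. Let $\theta_\sigma=\varepsilon\sqrt{10/d}\,\sigma$. Then $|t_i|\le1$, so $\mu(t_i)\ge20\alpha f(2)\ge\alpha$.

Identity (8) in Appendix A gives $L'\le40\alpha$. Two Bernoulli laws whose log-odds differ by $u$ have KL divergence at most $u^2/8$. Hence
$$\mathrm{KL}(\theta,\theta')\le800\,\alpha^2cn\,\|\theta-\theta'\|^2 .$$
Neighbors have squared distance $40\varepsilon^2/d$. Lemma 8 with $A=\frac{d}{10\varepsilon^2}I$ therefore forces $n\ge d/(Cc\alpha^2\varepsilon^2)$.

Opposite vertices have squared distance $40\varepsilon^2$, so the estimator distinguishes them with error probability at most $\delta$. The Bretagnolle–Huber inequality gives $\delta\ge\frac14e^{-\mathrm{KL}}$. This forces $n\ge\log(1/\delta)/(Cc\alpha^2\varepsilon^2)$.

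(b) Take $A=64H$. Every vertex has $|(\theta_\sigma-\theta^\circ)^\top x_i|\le r(x_i^\top\theta^\circ)$, so (3) applies throughout the cube. This gives the claim about Fisher matrices. Also $\mathrm{KL}(\mathrm{Ber}(a),\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$. With (3), this bounds the divergence between neighbors by $8\|\theta-\theta'\|_H^2=1/2$. Apply Lemma 8. ∎

Part (a) matches Theorem 3. Part (b) applies whenever Corollary 1(b) does, with a large enough constant. Indeed $J\le Ch^2$ gives $\lambda\le C\bar h^2B^2$, so the sample size assumed there yields $d\|x_i\|^2_{H^{-1}}\le dB^2/(\lambda n)\le c_1^2/\bar h^2$. In that regime, Algorithm 1 is locally minimax up to the factor $\log(e+n\Lambda RB)$.

## 4 Conclusion

Truncated probit and logistic regression can be solved efficiently under any known filter. With a uniform survival bound, the sample complexity is now determined up to constants. Without one, an adaptively weighted convex loss attains the Fisher rate up to a logarithm, outside a set of samples of small cost.

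We have not shown that the logarithm or the budget $\sqrt{nD}$ in Theorem 2 is necessary. The budget is the source of the $1/p^2$ term in Corollary 1(a), and it may reflect a computational barrier. As $\|\theta_*\|\to\infty$, logistic regression truncated to a symmetric interval becomes a halfspace with random classification noise. For that problem, a similar quadratic dependence is unavoidable for efficient statistical query algorithms [Dia+23]. It would also be useful to obtain Theorem 2 with a method as light as stochastic gradient descent.

## References

[AHW95] P. Auer, M. Herbster, M. Warmuth. "Exponentially many local minima for single neurons". NeurIPS, 1995.

[BK99] A. Blum, A. Kalai. "Universal portfolios with and without transaction costs". *Machine Learning* 35, 1999.

[Che+20] S. Chen, F. Koehler, A. Moitra, M. Yau. "Classification under misspecification: halfspaces, generalized linear models, and evolvability". NeurIPS, 2020.

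[CLM24] H. Chardon, M. Lerasle, J. Mourtada. "Finite-sample performance of the maximum likelihood estimator in logistic regression". arXiv:2411.02137.

[CM26] J. Chen, A. Mazumdar. "Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design". arXiv:2608.17260.

[CPZ26] H. Chardon, R. Pathak, N. Zhivotovskiy. "Beyond modern asymptotics for log-likelihood ratios in logistic regression". arXiv:2608.02507.

[Das+18] C. Daskalakis, T. Gouleakis, C. Tzamos, M. Zampetakis. "Efficient statistics, in high dimensions, from truncated samples". FOCS, 2018.

[Das+19] C. Daskalakis, T. Gouleakis, C. Tzamos, M. Zampetakis. "Computationally and statistically efficient truncated regression". COLT, 2019.

[Das+21] C. Daskalakis, P. Stefanou, R. Yao, M. Zampetakis. "Efficient truncated linear regression with unknown noise variance". NeurIPS, 2021.

[Dia+23] I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang, N. Zarifis. "Near-optimal bounds for learning Gaussian halfspaces with random classification noise". arXiv:2307.08438.

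[DRZ20] C. Daskalakis, D. Rohatgi, M. Zampetakis. "Truncated linear regression in high dimensions". NeurIPS, 2020.

[EMK23] N. Emmenegger, M. Mutný, A. Krause. "Likelihood ratio confidence sets for sequential decision making". NeurIPS, 2023.

[Fos+18] D. Foster, S. Kale, H. Luo, M. Mohri, K. Sridharan. "Logistic regression: the importance of being improper". COLT, 2018.

[GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[IZD20] A. Ilyas, M. Zampetakis, C. Daskalakis. "A theoretical and practical framework for regression and classification from truncated samples". AISTATS, 2020.

[JN19] A. Juditsky, A. Nemirovski. "Signal recovery by stochastic optimization". *Automation and Remote Control* 80, 2019.

[Kak+11] S. Kakade, A. Kalai, V. Kanade, O. Shamir. "Efficient learning of generalized linear and single index models with isotonic regression". NeurIPS, 2011.

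[KKT25] K. Karatapanis, V. Kontonis, C. Tzamos. "Oracle efficient truncated statistics". ICLR, 2025.

[Kou+26] A. Kouridakis, A. Mehrotra, A. Kalavasis, C. Caramanis. "Linear regression with unknown truncation beyond Gaussian features". arXiv:2602.12534.

[KV02] A. Kalai, S. Vempala. "Efficient algorithms for universal portfolios". *JMLR* 3, 2002.

[LMZ24] J. Lee, A. Mehrotra, M. Zampetakis. "Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians". FOCS, 2024.

[LV06] L. Lovász, S. Vempala. "Fast algorithms for logconcave functions: sampling, rounding, integration and optimization". FOCS, 2006.

[LV07] L. Lovász, S. Vempala. "The geometry of logconcave functions and sampling algorithms". *Random Structures & Algorithms* 30, 2007.

[Tsy09] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[VW26] A. Vári-Kakas, M. Wiedmer. "A general approach to polynomial-time truncated learning via low-degree moments". arXiv:2612.08812.

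[Wed74] R. Wedderburn. "Quasi-likelihood functions, generalized linear models, and the Gauss–Newton method". *Biometrika* 61, 1974.

## A Properties of the Truncated Link

Let $\psi=-f'/f$. Then $\psi(u)=u$ for Gaussian noise and $\psi(u)=\tanh(u/2)$ for logistic noise. In both cases $\psi$ is increasing and 1-Lipschitz. Write $\mathbb E_y$ for expectation over $z=t+\xi$, conditioned on survival and on the label $y$. Differentiating under the integral gives
$$(\log m_y)'(t)=\mathbb E_y\,\psi(z-t),\qquad L'(t)=\mathbb E_1\psi(z-t)-\mathbb E_0\psi(z-t).\tag{8}$$

### A.1 Proof of Lemma 1

The variable $\psi(\xi)$ is standard Gaussian in one model and uniform on $(-1,1)$ in the other. In both, its density is at most $1/2$.

Under $\mathbb E_1$, the variable $\psi(z-t)-\psi(-t)$ is therefore nonnegative with density at most $1/(2m_1)$. Its mean is at least that of the uniform law on $[0,2m_1]$, which is $m_1$. In the same way, $\mathbb E_0[\psi(-t)-\psi(z-t)]\ge m_0$. Adding the two bounds gives $L'\ge m$.

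Since $v=m_0m_1/m^2$, we obtain $g'=vL'\ge m_0m_1/m\ge\mu/2$ and $J=v(L')^2\ge m_0m_1$. ∎

### A.2 Proof of Lemma 2

Let
$$W(t)=m_0m_1L'=\iint_{z'<0\le z}\big[\psi(z-t)-\psi(z'-t)\big]\phi(z)\phi(z')f(z-t)f(z'-t)\,dz\,dz' .$$
We first show that
$$|(\log m_0)'|,\ \ |(\log m_1)'|,\ \ |(\log W)'|\ \le\ Ch.\tag{9}$$

*Logistic noise.* The first two bounds follow from $|\psi|\le1$. The bracket in $W$ equals
$$\frac{\sinh((z-z')/2)}{\cosh((z-t)/2)\cosh((z'-t)/2)} .$$
So the logarithmic derivative of the integrand in $t$ is $\frac32[\psi(z-t)+\psi(z'-t)]$, which has absolute value at most $3$.

*Gaussian noise.* Suppose a probability measure $\nu$ satisfies $\nu\le\nu_0/N$, and $\int e^{Y^2/8}d\nu_0\le C$. Jensen's inequality then gives $(\mathbb E_\nu Y)^2\le8\log(C/N)$.

For $m_y$, apply this with $Y=\xi$, $\nu_0=f$ and $N=m_y\ge\mu$.

For $W$, the bracket equals $z-z'$ and does not depend on $t$. So $(\log W)'$ is the mean of $Y=\xi+\xi'$ under the normalized integrand, where $\xi=z-t$ and $\xi'=z'-t$. Apply the bound with $\nu_0=|\xi-\xi'|f(\xi)f(\xi')$ and $N=W$. Lemma 1 gives $W\ge\mu^3$. Since $\mu\le1/2$, (9) follows.

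In the Gaussian case, $h^2=\max_y\log(1/m_y)$ is locally Lipschitz, and $|(h^2)'|\le Ch$ almost everywhere by (9). Thus $h$ is $C$-Lipschitz. In the logistic case it is constant.

Now $(\log m)'$ is a convex combination of $(\log m_0)'$ and $(\log m_1)'$. Also $g'=W/m^2$ and $v=m_0m_1/m^2$. So (9) bounds each of $L'$, $|(\log g')'|$ and $|(\log v)'|$ by $Ch$.

Finally, $h\ge\sqrt{\log2}$. For small $c_1$ we therefore have $h(s)\le2h(t)$ whenever $|s-t|\le c_1/h(t)$. On that interval, $\log g'$ and $\log v$ differ from their values at $t$ by at most $2Cc_1\le\log2$. Also $r(t)L'(t)\le Cc_1\le1$. ∎

### A.3 Proof of Lemma 6

By reflection, assume $0\le s\le t$, and put $u=t-s$. The density $f$ is even and log-concave. So for $z<0$,
$$\frac{f(z-s)}{f(z-t)}\ge\frac{f(0)}{f(u)}.$$
The right side is $e^{u^2/2}$ or $\cosh^2(u/2)$, and each is at least $\max(1,u)$. Therefore $m_0(s)\ge u\,m_0(t)$, and $m_0$ is nonincreasing on $[0,\infty)$.

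Suppose first that $L(t)-L(s)\ge1$. Since $1-g(s)\ge m_0(s)$,
$$g(t)-g(s)=g(t)(1-g(s))\big(1-e^{-(L(t)-L(s))}\big)\ge(1-e^{-1})\,u\,\frac{m_0(t)m_1(t)}{m(t)}\ge\frac{\alpha u}6 .$$

Suppose instead that $L(t)-L(s)<1$. Every $s'\in[s,t]$ then has $m_0(s')\ge m_0(t)\ge\alpha$, and
$$m_1(s')=e^{L(s')}m_0(s')\ge e^{L(t)-1}m_0(t)=m_1(t)/e\ge\alpha/e .$$
By Lemma 1, $g'\ge\alpha/(2e)\ge\alpha/6$ throughout $[s,t]$. ∎
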